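# A Short Convergence Analysis of the Primal-Dual Second-Order Corrector Algorithm for Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The Primal-Dual Second-Order Corrector (PDSOC) algorithm for Linear Programming (LP) searches along a quadratic arc formed from a Newton direction and a corrector. We give short, self-contained proofs of the two main theorems of Cartis on this algorithm, under her assumptions of a full-rank constraint matrix and a strictly feasible starting point. With Powell's linesearch and centring parameters bounded away from zero and one, the duality gap falls below $\epsilon$ in $\mathcal{O}(n^{3/4}\log((x^0)^\top s^0/\epsilon))$ iterations, and every limit point is a strictly complementary solution. The constant in this bound depends on the algorithm's parameters and on the centrality of the starting point. With the standard long-step linesearch and centring parameters eventually proportional to the gap, the whole sequence of iterates converges to a strictly complementary solution. One estimate in a submultiplicative norm handles both linesearches. A sign argument for the affine-scaling direction then replaces Hoffman's lemma and the theory of the optimal partition.

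## 1 Introduction

The primal-dual path-following method of Kojima, Mizuno and Yoshise [4] moves along a Newton direction. The PDSOC algorithm adds a corrector, weighted by the square of the stepsize, which cancels the quadratic error in the complementarity products. Its framework is due to Zhang and Zhang [12]. Assuming full row rank and a strictly feasible starting point, Cartis [1] proved two main results about it.

The first concerns the $\sigma\beta$ linesearch suggested by M. J. D. Powell, with centring parameters that decrease to a positive limit. The stepsizes are then at least a constant multiple of $n^{-3/4}$, which gives a polynomial iteration bound, and all limit points are strictly complementary solutions [1, Theorem 4.4 and Corollary 4.7]. The second concerns the standard $\gamma$ linesearch, with centring parameters eventually proportional to the duality gap. The iterates then converge to a strictly complementary solution, even if the problem has many solutions [1, Theorem 5.7]. This extends a theorem of Tapia, Zhang and Ye [8] on the method without a corrector.

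The proofs in [1] are the simplest earlier ones that we know. The complexity bound rests on three technical lemmas. The second result uses six more, among them Hoffman's lemma [3] and explicit projection formulae. It also uses the estimates of Güler and Ye [2] on the optimal partition, and a second analysis of the stepsize.

We prove both results in full (Theorem 4.2, Corollary 4.4 and Theorem 5.2), using only linear algebra and compactness. There are three simplifications.

* We measure relative changes of the variables in one norm, which is both Euclidean and submultiplicative. The Newton direction has size at most some $T$, so the corrector has size at most $T^2$, and the error along the arc is estimated by counting degrees. A single inequality then settles both linesearches.
* We bound the affine-scaling direction by a multiple of the gap, by looking at its signs. This one bound gives strict complementarity and also controls the length of the steps. We never compare an iterate with a solution, and we need not know beforehand that a strictly complementary solution exists.
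* When the centring parameters are proportional to the gap, each step is bounded by a multiple of the decrease in the gap. The lengths of the steps telescope, so the second analysis of the stepsize is unnecessary.

Several ingredients are old. The orthogonality estimate for the Newton system is standard [4, 10], and also underlies the $n^{3/4}$ bounds of [1, 12]; our change there is to arrange it in a single norm. Lemma 4.3 is a primal-dual form of a bound for the primal affine-scaling direction that goes back to Tseng and Luo [9]; see also [5] and, near the central path, [11]. Its proof by sign patterns is in the spirit of Stewart [7]. Telescoping such a bound is a familiar device for the primal affine-scaling method [6]. Our contribution is to show that these ideas suffice for the PDSOC algorithm.

Section 2 sets up the notation and the norm, and Section 3 describes the algorithm. Sections 4 and 5 prove the first and the second result, respectively. Section 6 concludes.

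## 2 Some LP notation and the Newton system

Let $A$ be a real $m\times n$ matrix, and consider the dual pair

$$\min\ c^\top x \quad\text{subject to}\quad Ax=b,\quad x\ge 0, \tag{P}$$

$$\max\ b^\top y \quad\text{subject to}\quad A^\top y+s=c,\quad s\ge 0. \tag{D}$$

Throughout, we assume the **IPM conditions**: $A$ has full row rank, and there is a feasible point with $x^0>0$ and $s^0>0$, at which the algorithm starts. Since $y=(AA^\top)^{-1}A(c-s)$, boundedness and convergence of $y$ follow from those of $s$. We therefore omit $y$ and write $w=(x,s)$.

Products, quotients and inequalities of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. The duality gap of a feasible point is $c^\top x-b^\top y=x^\top s=:n\mu$. A feasible point with zero gap is a primal-dual solution, and it is *strictly complementary* if also $x+s>0$. For $\gamma\in(0,1)$, let

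$$\mathcal N_\gamma:=\{w \text{ feasible}:\ w>0,\ \ xs\ge\gamma\mu e\}.$$

Every strictly feasible point lies in some $\mathcal N_\gamma$.

The feasible points are the nonnegative points of $w^0+V$, where $V:=\ker A\times\operatorname{range}A^\top$ has dimension $n$. We write $h=(h_x,h_s)$ for elements of $V$. They satisfy

$$h_x^\top h'_s=0,\qquad h,h'\in V. \tag{2.1}$$

Hence the linear functional

$$\ell(h):=s^\top h_x+x^\top h_s,\qquad h\in V, \tag{2.2}$$

is the same for every feasible $(x,s)$, and a move by $h$ changes the gap by exactly $\ell(h)$.

Taking $h=h'=w-w^0$ in (2.1) gives $(s^0)^\top x+(x^0)^\top s=n\mu+n\mu^0$. As $w^0>0$, there is a constant $M$ such that

$$\|w\|_\infty\le M\quad\text{for all feasible } w \text{ with } \mu\le\mu^0. \tag{2.3}$$

The *Newton system* at a strictly feasible point $w$, with right-hand side $r\in\mathbb R^n$, is

$$s\,h_x+x\,h_s=r,\qquad h\in V. \tag{2.4}$$

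Summing its components gives $\ell(h)=e^\top r$. For $w\in\mathcal N_\gamma$, we study this system in the norm

$$\|f\|_w:=\Big(\sum_{i=1}^n\frac{x_is_i}{\gamma\mu}\,f_i^2\Big)^{1/2},\qquad f\in\mathbb R^n .$$

**Lemma 2.1** *Let $w\in\mathcal N_\gamma$. For all $f,g\in\mathbb R^n$ and all $i$,*

$$\|f\|_\infty\le\|f\|_w,\qquad \|fg\|_w\le\|f\|_w\|g\|_w,\qquad x_is_i|f_ig_i|\le\gamma\mu\,\|f\|_w\|g\|_w. \tag{2.5}$$

*The system (2.4) has a unique solution, and it satisfies*

$$\max\{\|h_x/x\|_w,\ \|h_s/s\|_w\}\le\|r/(xs)\|_w\le\frac{\|r\|}{\gamma\mu}. \tag{2.6}$$

**Proof.** The weights $x_is_i/(\gamma\mu)$ are at least one. This gives the first inequality of (2.5), and hence the second. The third follows by keeping only the $i$th term of each norm.

By (2.1), the vectors $h_x/x$ and $h_s/s$ are orthogonal in the inner product of $\|\cdot\|_w$. Their sum is $r/(xs)$, so Pythagoras' theorem gives the first inequality of (2.6). The second follows from $xs\ge\gamma\mu e$. In particular, $r=0$ forces $h=0$. Since $\dim V=n$, the system is uniquely solvable. □

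## 3 The PDSOC algorithm

### 3.1 The iteration

At a strictly feasible iterate $w=w^k$, choose a centring parameter $\sigma=\sigma^k\in(0,1)$. Compute the Newton direction $dw=(dx,ds)\in V$ and the corrector $dw^c=(dx^c,ds^c)\in V$ from

$$s\,dx+x\,ds=\sigma\mu e-xs,\qquad s\,dx^c+x\,ds^c=-dx\,ds. \tag{3.1}$$

The next iterate is $w^{k+1}:=w(\theta^k)$, where $\theta^k\in(0,1]$ and

$$w(\theta)=(x(\theta),s(\theta)):=w+\theta\,dw+\theta^2dw^c.$$

In asymptotic statements, the algorithm is run without a stopping test.

We have $\ell(dw)=-(1-\sigma)n\mu$ and $\ell(dw^c)=-dx^\top ds=0$. Therefore

$$\mu(\theta):=x(\theta)^\top s(\theta)/n=[1-\theta(1-\sigma)]\,\mu. \tag{3.2}$$

So $\mu^k$ decreases, and (2.3) applies to every iterate. Multiplying out and using (3.1), we also find

$$x(\theta)s(\theta)=(1-\theta)xs+\theta\sigma\mu e+R(\theta), \tag{3.3}$$

where $R(\theta):=\theta^3(dx\,ds^c+dx^c\,ds)+\theta^4dx^c\,ds^c$.

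### 3.2 The two stepsize procedures

In each procedure, $\theta^k$ is the largest number in $(0,1]$ such that the stated condition holds for all $\theta\in[0,\theta^k]$.

**The $\gamma$ procedure.** Fix $\gamma\in(0,1)$ with $w^0\in\mathcal N_\gamma$, and require

$$x(\theta)s(\theta)\ge\gamma\mu(\theta)e. \tag{3.4}$$

**The $\sigma\beta$ procedure.** Fix $\beta\in(0,1)$, and require

$$x_i(\theta)s_i(\theta)\ge\min\{x_is_i,\ \beta\sigma\mu\},\qquad i=1,\dots,n. \tag{3.5}$$

The resulting algorithms are called PDSOC$^\gamma$ and PDSOC$^{\sigma\beta}$. Lemma 4.1 below shows that a positive stepsize is always allowed, and a largest one then exists by continuity. The right-hand sides of (3.4) and (3.5) are positive, so no component of $w(\theta)$ vanishes on $[0,\theta^k]$. Thus all iterates are strictly feasible, and those of PDSOC$^\gamma$ remain in $\mathcal N_\gamma$.

## 4 Complexity and limit points of the PDSOC$^{\sigma\beta}$ algorithm

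The main results of this section are Theorem 4.2 and Corollary 4.4. Each needs one lemma, and both lemmas are used again in Section 5.

**Lemma 4.1** *Let $w\in\mathcal N_\gamma$ and $\sigma,\lambda\in(0,1)$, and put*

$$\hat\theta(\lambda):=\frac{\gamma\sqrt{(1-\lambda)\sigma}}{5\,n^{3/4}}.$$

*Then*

$$x(\theta)s(\theta)\ge(1-\theta)\,xs+\theta\,\lambda\sigma\mu e,\qquad 0\le\theta\le\hat\theta(\lambda). \tag{4.1}$$

*Consequently, the $\sigma\beta$ stepsize at $w$ is at least $\hat\theta(\beta)$, and the $\gamma$ stepsize is at least $\hat\theta(\gamma)$.*

**Proof.** Let $u:=dx/x$, $v:=ds/s$, $u^c:=dx^c/x$, $v^c:=ds^c/s$ and $T:=2\sqrt n/\gamma$. Since $\|e\|_w=\sqrt{n/\gamma}$, Lemma 2.1 applied to the two systems (3.1) gives

$$\|u\|_w,\ \|v\|_w\le\|\sigma\mu e/(xs)\|_w+\|e\|_w\le T,\qquad \|u^c\|_w,\ \|v^c\|_w\le\|uv\|_w\le T^2.$$

Now $R(\theta)=xs\,[\theta^3(uv^c+u^cv)+\theta^4u^cv^c]$. For $\theta\le\hat\theta(\lambda)$ we have $\theta T\le1$, so the last inequality of (2.5) yields

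$$\|R(\theta)\|_\infty\le3\gamma\mu(\theta T)^3=\frac{24\,n^{3/2}\theta^2}{\gamma^2}\,\theta\mu\le\theta(1-\lambda)\sigma\mu.$$

With (3.3), this proves (4.1).

For $\lambda=\beta$, the right-hand side of (4.1) is a convex combination of $xs$ and $\beta\sigma\mu e$, so (3.5) holds. For $\lambda=\gamma$, it is at least $\gamma(1-\theta+\theta\sigma)\mu e=\gamma\mu(\theta)e$, so (3.4) holds. □

**Theorem 4.2** *Let (P) and (D) satisfy the IPM conditions, and apply the PDSOC$^{\sigma\beta}$ algorithm with $0<\underline\sigma\le\sigma^k\le\overline\sigma<1$ for all $k$. Put*

$$\gamma:=\min\Big\{\beta\underline\sigma,\ \min_i\frac{x_i^0s_i^0}{\mu^0}\Big\},\qquad \kappa:=\frac{\gamma}{5}\sqrt{(1-\beta)\underline\sigma}\in(0,1).$$

*Then, for all $k\ge 0$, we have $w^k\in\mathcal N_\gamma$ and*

$$\theta^k\ge\frac{\kappa}{n^{3/4}},\qquad \mu^{k+1}\le\Big(1-\frac{\kappa(1-\overline\sigma)}{n^{3/4}}\Big)\mu^k. \tag{4.2}$$

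*Hence the duality gap tends to zero Q-linearly. For any $\epsilon>0$, we have $(x^k)^\top s^k<\epsilon$ whenever*

$$k>\frac{n^{3/4}}{\kappa(1-\overline\sigma)}\,\log\frac{(x^0)^\top s^0}{\epsilon}.$$

**Proof.** By the choice of $\gamma$, we have $w^0\in\mathcal N_\gamma$. If $w^k\in\mathcal N_\gamma$, then both terms of the minimum in (3.5) are at least $\gamma\mu^k\ge\gamma\mu^{k+1}$, so $w^{k+1}\in\mathcal N_\gamma$. Lemma 4.1 and (3.2) now give (4.2). The iteration bound follows from $1-t\le\exp(-t)$. □

Theorem 4.4 of [1] is the case of monotonically decreasing $\sigma^k$, with $\overline\sigma=\sigma^0$. As in [1], the constant $\kappa$ depends only on $\beta$, the bounds on the centring parameters and the centrality of $w^0$.

To identify the limit points, we use the *affine-scaling direction* $a=(a_x,a_s)\in V$ at a strictly feasible point $w$. It is defined by

$$s\,a_x+x\,a_s=-xs. \tag{4.3}$$

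**Lemma 4.3** *There is a constant $C>0$, depending only on (P) and (D), such that $\|a\|_\infty\le C\mu$ at every strictly feasible point. Consequently,*

$$x+s\ge(\gamma/C)\,e\quad\text{for all } w\in\mathcal N_\gamma. \tag{4.4}$$

**Proof.** Let $Q$ consist of all $h\in V$ such that every nonzero component of $h$ has the same sign as the corresponding component of $a$; in particular, $h$ vanishes wherever $a$ does. Then $Q$ is a closed cone containing $a\ne0$.

For $h\in Q\setminus\{0\}$, take the scalar product of (4.3) with $h_x/x+h_s/s$. The cross terms vanish by (2.1), leaving

$$-\ell(h)=\sum_{i=1}^n\Big(\frac{s_i}{x_i}\,a_{x,i}h_{x,i}+\frac{x_i}{s_i}\,a_{s,i}h_{s,i}\Big)>0.$$

So $-\ell$ has a positive minimum on the compact set $\{h\in Q:\|h\|_\infty=1\}$. Since $\ell$ does not depend on $w$, this minimum depends only on the sign pattern of $a$. Only finitely many patterns occur as $w$ varies, so the minima have a common lower bound $\delta>0$. Taking $h=a/\|a\|_\infty$ gives

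$$\delta\|a\|_\infty\le-\ell(a)=n\mu.$$

This is the first claim, with $C:=n/\delta$. If $w\in\mathcal N_\gamma$, then (4.3) gives $\gamma\mu\le x_is_i\le C\mu(x_i+s_i)$ for each $i$, which is (4.4). □

**Corollary 4.4** *Under the conditions of Theorem 4.2, the iterates are bounded and all their limit points are strictly complementary solutions. If (P) and (D) have a unique solution, the iterates converge to it.*

**Proof.** The iterates are bounded by (2.3). Any limit point is feasible, has zero gap by Theorem 4.2, and satisfies $x+s>0$ by (4.4). A bounded sequence with only one limit point converges. □

## 5 Convergence of the PDSOC$^\gamma$ algorithm when $\sigma^k$ is proportional to the duality gap

The main result of this section is Theorem 5.2, which contains Theorem 5.7 of [1]. We first extend the bound of Lemma 4.3 to the two directions used by the algorithm.

**Lemma 5.1** *Given $\gamma\in(0,1)$ and $q>0$, there is a constant $K>0$ such that*

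$$\|dw\|_\infty\le K\mu\quad\text{and}\quad\|dw^c\|_\infty\le K\mu$$

*whenever $w\in\mathcal N_\gamma$, $\mu\le\mu^0$ and $0<\sigma\le qn\mu$.*

**Proof.** Here the constants in $\mathcal O(\cdot)$ depend only on the problem, $w^0$, $\gamma$ and $q$. By (2.3) and Lemma 2.1, the solution of (2.4) satisfies $\|h\|_\infty\le M\|r\|/(\gamma\mu)$. Thus a right-hand side of size $\mathcal O(\mu^2)$ produces a solution of size $\mathcal O(\mu)$.

The difference $dw-a$ solves (2.4) with $r=\sigma\mu e=\mathcal O(\mu^2)$, and $a=\mathcal O(\mu)$ by Lemma 4.3. Hence $dw=\mathcal O(\mu)$. In turn, $dw^c$ solves (2.4) with $r=-dx\,ds=\mathcal O(\mu^2)$, so $dw^c=\mathcal O(\mu)$. □

**Theorem 5.2** *Let (P) and (D) satisfy the IPM conditions. Apply the PDSOC$^\gamma$ algorithm with centring parameters $\sigma^k\in(0,1)$ such that*

$$\sigma^k=q\,(x^k)^\top s^k,\qquad k\ge k_0, \tag{5.1}$$

*for some $q>0$ and $k_0\ge0$. Then the duality gap tends to zero, and the iterates converge to a strictly complementary solution $w^*$. Moreover, $\|w^k-w^*\|_\infty=\mathcal O(\mu^k)$.*

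**Proof.** Let $k\ge k_0$. Since $\mu^k$ decreases, $\sigma^k\le\overline\sigma:=\sigma^{k_0}<1$, and (3.2) gives

$$(1-\overline\sigma)\,\theta^k\mu^k\le\mu^k-\mu^{k+1}. \tag{5.2}$$

The right-hand side tends to zero. If $\mu^k$ had a positive limit, then $\sigma^k$ would be bounded away from zero by (5.1), and so would $\theta^k$ by Lemma 4.1. This contradicts (5.2). Hence $\mu^k\to0$.

By Lemma 5.1, $\theta^k\le1$ and (5.2),

$$\|w^{k+1}-w^k\|_\infty\le2K\theta^k\mu^k\le\frac{2K}{1-\overline\sigma}\,(\mu^k-\mu^{k+1}).$$

These bounds telescope. So $w^k$ converges to some $w^*$, and $\|w^k-w^*\|_\infty\le2K\mu^k/(1-\overline\sigma)$. The limit is feasible, has zero gap, and satisfies $x^*+s^*>0$ by (4.4). □

The proof in [1] also shows that the stepsizes are bounded away from zero, so that the gap converges Q-linearly. We did not need this, but it follows at once. For $k\ge k_0$ and $\theta\in[0,1]$, Lemma 5.1 gives $\|R(\theta)\|_\infty\le3K^2\theta^3\mu^2$. By (5.1), this is at most $\theta(1-\gamma)\sigma\mu$ when $3K^2\theta^2\le(1-\gamma)qn$. For such $\theta$, the inequality in (4.1) holds with $\lambda=\gamma$, and hence so does (3.4). Therefore

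$$\theta^k\ge\min\Big\{1,\ \frac1K\sqrt{\frac{(1-\gamma)qn}{3}}\Big\},\qquad k\ge k_0.$$

## 6 Conclusions

Under the IPM conditions, both main theorems of [1] follow from two estimates. Lemma 4.1 shows that the arc allows a step of order $\sqrt\sigma\,n^{-3/4}$ from any point of a fixed neighbourhood $\mathcal N_\gamma$, under either linesearch. Lemma 4.3 shows that the affine-scaling direction is no longer than a multiple of the gap. The first estimate drives the gap to zero. The second gives strict complementarity and, under (5.1), convergence of the iterates of PDSOC$^\gamma$.

The constant $C$ comes from compactness, so, as in [1], we obtain no polynomial iteration bound under (5.1). It does not enter the complexity bound of Theorem 4.2.
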